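\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title[Global position-feedback virtual decomposition control]{Global Position-Feedback Virtual Decomposition Control with Rate and Overshoot Independent of the Number of Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a modular velocity observer and tracking controller for fully actuated rigid robots with a tree structure. The model is assumed known, the link and joint inertias positive and the friction monotone. Only the joint positions are measured. Each module is tuned from its own link and joint and exchanges instantaneous messages of fixed size with its neighbors. The tracking error converges to zero exponentially from every initial state. In the kinetic energy norm, the rate can be prescribed and the overshoot factor can be made arbitrarily close to one. Neither these constants nor the disturbance gain depend on the number of links or on the desired trajectory. For a planar chain we show that the usual joint-space observer needs a gain at least proportional to the number of links for its error energy to decrease, while the new observer works with a fixed injection gain.
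\end{abstract}

\maketitle

\section{Introduction}

Virtual decomposition control (VDC) \cite{ZhuBook} assigns a control law to each link and each joint of a robot. The parts interact through virtual power flows, which cancel when their energy balances are added. Ideally, a part designed once can be used in a robot of any size without retuning and without weakening the stability estimate. This paper asks whether that remains possible when velocities are not measured.

Humaloja, Koivum\"aki, Paunonen and Mattila \cite{HKPM} introduced velocity observers into VDC, building on \cite{BerNij}. Their main result \cite[Thm.~6.3]{HKPM} is semiglobal exponential tracking for an open chain with Lipschitz friction and a bounded desired motion. Their gain conditions are local once bounds on the link velocities are known. These bounds accumulate along the chain, however, so the gain required of a link depends on the links before it, on the desired speed and on the initial error. Moreover, their observers are driven by the net link forces, the transmitted joint torques and the time integrals of the body velocities. In general these signals are not determined by the current joint positions and input torques.

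Global results are known when the robot is treated as a whole. Global asymptotic tracking is studied in \cite{Zhang,Loria}. Globally exponentially convergent observers are given in \cite{AOV,SAK}, and globally exponential tracking in \cite{MalDri,ROS}, where \cite{ROS} allows friction and unbounded inertia matrices. Input-to-state stable tracking with a hybrid observer is obtained in \cite{FSF}. For uncertain systems, which we do not treat, \cite{Patil} gives semiglobal exponential tracking. On the modular side, the recent design \cite{Hejrati} uses measured velocities. Thus globality alone is not new. To our knowledge, no earlier position-feedback design is both global and modular, or gives a rate, an overshoot and a disturbance gain that are uniform in the number $n$ of links.

We obtain these properties together. Consider a fully actuated kinematic tree with a known model, positive inertias and monotone, possibly discontinuous, friction. Give every module two numbers $\lambda>0$ and $\theta\ge1$, and initialize the observer from the first position reading. Theorem~\ref{thm:main} shows that
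\begin{equation}\label{eq:intro}
\cE(t)\le\sqrt{1+1/\theta}\,\Big(e^{-\lambda t}\cE(0)+\int_0^te^{-\lambda(t-t')}\|d(t')\|_*\,dt'\Big)
\end{equation}
for every such robot, every $C^2$ desired trajectory and every initial position and velocity. Here $\cE$ combines the joint position errors, weighted by $\lambda$, with the link and joint velocity errors of VDC in the kinetic energy norm, and $d$ is a disturbance torque measured in the dual norm. Theorem~\ref{thm:free} allows every initial state of the controller as well, at the cost of one more scalar state and a factor arbitrarily close to one. Both results assume exact position data and instantaneous communication between neighbors. The uniformity in $n$ concerns the tuning and the error estimate, and not the size of the torques or of the internal signals.

The main step is the observer. Each link keeps an unconstrained momentum estimate in the base frame, and these estimates are projected onto the velocities that the joints allow. The projection produces a virtual impulse at each joint. We show that the only indefinite terms in the error energy balance are products of one such impulse with the velocity errors of the same module. A local threshold on each impulse therefore controls these terms, whatever the speed and size of the robot. Several tools are borrowed. The matrix form of the dynamics is as in \cite{Holl}, and the projection is computed by articulated-body elimination \cite{Feath}. An observer in an ambient matrix space was used for one rigid body in \cite{FerBes}. The threshold is enforced by a funnel-type gain \cite{IRS}, and a related barrier appears in \cite{Zhang}. The controller uses nonlinear damping \cite{KKK}, and the extra state in Theorem~\ref{thm:free} is in the spirit of dynamic scaling \cite{AOV}.

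Sections~\ref{sec:prel} and~\ref{sec:model} fix the notation and the model. The observer is constructed in Section~\ref{sec:obs} and the controller in Section~\ref{sec:ctrl}. The main theorems are proved in Section~\ref{sec:stab}. Section~\ref{sec:ex} treats a planar chain, and Section~\ref{sec:concl} concludes. The longer computations are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prel}

We write $\ip XY=\operatorname{tr}(X^TY)$ and $|X|=\ip XX^{1/2}$ for vectors and matrices, and $\omega^\times$ for the matrix of the cross product with $\omega\in\R^3$. Physical units are fixed throughout.

\subsection{A Rigid Body in Matrix Form}

The pose of a body is the matrix $P=[R\ \ o]\in\R^{3\times4}$, where $R$ is the orientation and $o$ the origin of a body frame. The point with body coordinates $y$ is located at $P\bar y$, where $\bar y=[y^T\ 1]^T$. The velocity of the body is $V=\dot P=[\omega^\times R\ \ \dot o]$. A force $\mathbf f$ acting at $y$ is represented by $\mathbf f\bar y^T$, so that its power is $\ip{\mathbf f\bar y^T}{V}$. With $\mathbf g$ the gravitational acceleration, define the constant matrices
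\[
M=\int\bar y\bar y^T\,dm\ge0,\qquad G=-\int\mathbf g\,\bar y^T\,dm .
\]
By Newton's law, the non-gravitational forces on the particles of the body sum to $\dot VM+G$. The kinetic energy is $\frac12\ip{VM}V$. Splitting it into its translational and rotational parts gives
\begin{equation}\label{eq:konig}
\ip{VM}{V}\ge\iota|\omega|^2,
\end{equation}
where $\iota$ is the least principal moment of inertia about the center of mass.

\subsection{Virtual Decomposition of a Tree}

The links are numbered $1,\dots,n$ and the fixed base is numbered $0$. Joint $i$ connects link $i$ to its parent $p=p(i)<i$. Link $i$ and joint $i$ form \emph{module} $i$. In an equation of module $i$, the symbol $\sum_c$ denotes the sum over the children of $i$. An \emph{outward sweep} is a recursion from the base to the leaves, and an \emph{inward sweep} runs in the opposite direction.

\begin{definition}\label{def:mod}
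A design is \emph{modular} if each module uses only its own model data, design parameters, states, joint position and desired joint trajectory, together with messages from its parent and children. The number of states per module, the size of a message, the work per message and the number of sweeps must be bounded independently of the robot.
\end{definition}

As usual in VDC, sweeps are taken to be instantaneous. One evaluation of a modular control law costs $O(n)$ operations.

Let $E_i\in\R^{4\times4}$ be the homogeneous transformation across joint $i$. For matrices $X_1,\dots,X_n\in\R^{3\times4}$, define the \emph{net} quantities
\[
X_i^*=X_i-\sum_cX_cE_c^T .
\]
The $X_i$ are recovered from the $X_i^*$ by an inward sweep. The cancellation of virtual power flows \cite{ZhuBook} takes the following form.

\begin{lemma}\label{lem:vpf}
If $Y_0=0$ and $Y_i=Y_pE_i+U_i$ for all $i$, then $\sum_i\ip{X_i^*}{Y_i}=\sum_i\ip{X_i}{U_i}$.
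\end{lemma}

\begin{proof}
Put $\mathsf p_i=\ip{X_i}{Y_pE_i}$. Then $\ip{X_i^*}{Y_i}-\ip{X_i}{U_i}=\mathsf p_i-\sum_c\mathsf p_c$. Sum over $i$ and use $\mathsf p_i=0$ when $p(i)=0$.
\end{proof}

\section{The System Model}\label{sec:model}

\subsection{Kinematics}

The poses satisfy $P_0=[I_{3\times3}\ \ 0]$ and $P_i=P_pE_i(q_i)$, where
\[
E_i(q_i)=E_i(0)\exp(q_iS_i),\qquad
S_i=\begin{bmatrix}\mathbf a_i^\times&\mathbf b_i\\0&0\end{bmatrix}\neq0,\qquad|\mathbf a_i|\le1 .
\]
This covers revolute, prismatic and helical joints with arbitrary axes. Note that $\dot E_i=\dot q_iE_iS_i$. Joint rates $u\in\R^n$ produce the link velocities $V_i[u]=DP_i(q)u$, given by
\begin{equation}\label{eq:kin}
V_0[u]=0,\qquad V_i[u]=V_p[u]E_i+u_iP_iS_i .
\end{equation}
Let $\omega_i[u]$ be the corresponding angular velocity, and put $V_i=V_i[\dot q]$ and $\sigma_i=|S_i|$. Since $P_iS_i=R_i[\mathbf a_i^\times\ \ \mathbf b_i]$ and $V_i[u]S_i=\omega_i[u]^\times P_iS_i$, we have
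\begin{equation}\label{eq:S}
|P_iS_i^2|\le\sigma_i,\qquad|V_i[u]S_i|\le\sigma_i|\omega_i[u]| .
\end{equation}

\subsection{Link and Joint Dynamics}

The equations of module $i$ are
\begin{equation}\label{eq:plant}
\dot V_iM_i+G_i=F_i^*,\qquad I_i\ddot q_i+\phi_i+\ip{F_i}{P_iS_i}=\tau_i+d_i .
\end{equation}
Here $I_i$ is the joint inertia, $\phi_i$ the friction torque, $\tau_i$ the input and $d_i$ an unknown disturbance. By Lemma~\ref{lem:vpf}, eliminating the $F_i$ gives d'Alembert's principle: for all $w\in\R^n$,
\begin{equation}\label{eq:dal}
\sum_i\big[\ip{\dot V_iM_i+G_i}{V_i[w]}+(I_i\ddot q_i+\phi_i-\tau_i)w_i\big]=d^Tw .
\end{equation}
For a revolute chain with $d=0$, this is the robot of \cite{HKPM} in different coordinates. The following assumption holds throughout.

\begin{assumption}\label{ass}
The positions $q_i$ are measured exactly and the model is known. For every $i$ we have $m_i:=\min\{\iota_i,I_i\}>0$ and
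\[
\phi_i\in\mathcal F_i(\dot q_i):=[f_i(\dot q_i-),f_i(\dot q_i+)],
\]
where $f_i:\R\to\R$ is nondecreasing. The disturbance $d$ is a measurable, locally bounded function of time.
\end{assumption}

Coulomb friction with sticking is allowed. The systems below are affine in the friction values, so they are locally bounded differential inclusions with convex compact values, measurable in time and upper semicontinuous in the state. Hence local absolutely continuous solutions exist, and a solution that remains in a compact subset of the state space on a bounded interval can be continued \cite[\S7]{Fil}. Our results hold for every solution, and relations involving derivatives are meant almost everywhere. If the $f_i$ are locally Lipschitz, the systems are differential equations with unique solutions.

\subsection{Energy Norms}

At the current configuration, define
\[
(u,w)_i=\ip{V_i[u]M_i}{V_i[w]}+I_iu_iw_i,\qquad\|u\|_i^2=(u,u)_i,\qquad\|u\|^2=\sum_i\|u\|_i^2 .
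\]
Then $\|u\|^2=u^TH(q)u$, where $H(q)\ge\operatorname{diag}(I_i)$ is the inertia matrix of the robot. By \eqref{eq:konig},
\begin{equation}\label{eq:coer}
\|u\|_i^2\ge m_i\big(|\omega_i[u]|^2+u_i^2\big).
\end{equation}
The dual norm is $\|d\|_*=\max_{\|w\|=1}d^Tw$. It satisfies $\|d\|_*^2\le\sum_id_i^2/I_i$.

\section{Observer Design}\label{sec:obs}

Module $i$ chooses a constant injection gain $\ell_i>0$ and a margin $\varepsilon_i\in(0,\ell_i)$, and sets
\begin{equation}\label{eq:delta}
\delta_i=\frac{\varepsilon_im_i}{2\sigma_i}.
\end{equation}
Its states are $Z_i\in\R^{3\times4}$ for the link and $z_i\in\R$ for the joint.

\subsection{Outputs of Module $i$}

The velocity estimate $\hat v_i$ and the \emph{virtual impulse} $\Pi_i\in\R^{3\times4}$ are defined by $\hat V_0=0$ and
\begin{subequations}\label{eq:out}
\begin{align}
\hat V_i&=\hat V_pE_i+\hat v_iP_iS_i,\label{eq:out1}\\
\hat V_iM_i+\Pi_i^*&=Z_i+\ell_iP_iM_i,\label{eq:out2}\\
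I_i\hat v_i-\ip{\Pi_i}{P_iS_i}&=z_i+\ell_iI_iq_i .\label{eq:out3}
\end{align}
\end{subequations}
The right-hand sides of \eqref{eq:out2} and \eqref{eq:out3} are unconstrained momentum estimates. The impulses correct them so that $\hat V_i=V_i[\hat v]$.

\begin{lemma}\label{lem:solve}
For every $(q,Z,z)$, equations \eqref{eq:out} have a unique solution. It is smooth in $(q,Z,z)$ and is computed by one inward and one outward sweep with messages of fixed size.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:solve}.
\end{proof}

Conversely, \eqref{eq:out} gives $(Z,z)$ explicitly in terms of $(q,\hat v,\Pi)$. Since $q(0)$ is measured, the observer can be started with $\Pi(0)=0$ and any $\hat v(0)$.

\subsection{Dynamics of Module $i$}

With $\hat\phi_i\in\mathcal F_i(\hat v_i)$, the states evolve by
\begin{subequations}\label{eq:obs}
\begin{align}
\dot Z_i&=\Gamma_i^*-G_i-\ell_i\hat V_iM_i-\sum_c\hat v_c\Pi_c(E_cS_c)^T,\\
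\dot z_i&=\tau_i-\hat\phi_i-\ell_iI_i\hat v_i-\ip{\Gamma_i}{P_iS_i}-\ip{\Pi_i}{\hat V_iS_i},\\
\Gamma_i&=F_{ir}-\mu_i\Pi_i .
\end{align}
\end{subequations}
The signal $F_{ir}$ is the required force of Section~\ref{sec:ctrl}. It is set to zero when the observer is used alone. Except in Theorem~\ref{thm:free}, we take
\begin{equation}\label{eq:mu}
\mu_i=\frac{\ell_i}{1-|\Pi_i|^2/\delta_i^2},
\end{equation}
and the state space is the open set on which $|\Pi_i|<\delta_i$ for all $i$.

Write $\tilde v=\dot q-\hat v$, $\tilde V_i=V_i[\tilde v]$ and $|\Pi|^2=\sum_i|\Pi_i|^2$. The effect of the impulses is described by the bilinear forms
\begin{equation}\label{eq:beta}
\beta_i(u,w)=\ip{\Pi_i}{\,u_iV_i[w]S_i+w_iV_i[u]S_i-u_iw_iP_iS_i^2}.
\end{equation}
By \eqref{eq:S}, \eqref{eq:coer} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:betab}
\begin{split}
|\beta_i(u,w)|&\le\sigma_i|\Pi_i|\big(|u_i||\omega_i[w]|+|w_i||\omega_i[u]|+|u_i||w_i|\big)\\
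&\le\frac{2\sigma_i|\Pi_i|}{m_i}\|u\|_i\|w\|_i=\varepsilon_i\frac{|\Pi_i|}{\delta_i}\|u\|_i\|w\|_i .
\end{split}
\end{equation}
The constant here involves neither the speed of the robot nor any other module.

\begin{lemma}\label{lem:obs}
For any choice of the gains $\mu_i$, solutions of \eqref{eq:plant}, \eqref{eq:out} and \eqref{eq:obs} have the following properties.

\textup{(a)} For all $w\in\R^n$,
\begin{equation}\label{eq:key}
\sum_i\big[\ip{\dot{\hat V}_iM_i+G_i}{V_i[w]}+(I_i\dot{\hat v}_i+\hat\phi_i-\tau_i)w_i\big]
=\sum_i\big[\ell_i(\tilde v,w)_i+\beta_i(\tilde v,w)\big].
\end{equation}

\textup{(b)} Define $\rho_i$ by $\dot\Pi_i=-\mu_i\Pi_i+\rho_i$. On any interval on which $q,\dot q,\hat v,\tau$ and the $F_{ir}$ are bounded, there is a constant $C$ such that $|\rho_i|\le C(1+|\Pi|)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:obs}.
\end{proof}

Constants denoted by $C$ may depend on the robot and on the solution. They are used only to bound internal signals and do not enter the estimates of the velocity and tracking errors.

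Subtracting \eqref{eq:key} from \eqref{eq:dal} with $w=\tilde v$ gives
\begin{equation}\label{eq:energy}
\frac12\frac d{dt}\|\tilde v\|^2=-\sum_i\big[\ell_i\|\tilde v\|_i^2+\beta_i(\tilde v,\tilde v)+(\phi_i-\hat\phi_i)\tilde v_i\big]+d^T\tilde v,
\end{equation}
where $(\phi_i-\hat\phi_i)\tilde v_i\ge0$ by monotonicity.

\begin{theorem}\label{thm:obs}
Under Assumption~\ref{ass}, let $q$ solve \eqref{eq:plant} on $[0,\infty)$ with a measurable, locally bounded input. Every maximal solution of \eqref{eq:out}--\eqref{eq:mu} with $F_{ir}=0$ and $|\Pi_i(0)|<\delta_i$ for all $i$ exists on $[0,\infty)$ and satisfies
\[
\|\tilde v(t)\|\le e^{-\alpha t}\|\tilde v(0)\|+\int_0^te^{-\alpha(t-t')}\|d(t')\|_*\,dt',\qquad\alpha=\min_i(\ell_i-\varepsilon_i).
\]
Without friction and disturbance, also $\|\tilde v(t)\|\ge e^{-\bar\alpha t}\|\tilde v(0)\|$ with $\bar\alpha=\max_i(\ell_i+\varepsilon_i)$.
\end{theorem}

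\begin{proof}
On the interval of existence $[0,T)$ we have $|\beta_i(\tilde v,\tilde v)|\le\varepsilon_i\|\tilde v\|_i^2$, so both estimates follow from \eqref{eq:energy}. Suppose that $T<\infty$. Then $\hat v$ is bounded, and Lemma~\ref{lem:obs}(b) gives
\begin{equation}\label{eq:barrier}
\frac d{dt}|\Pi_i|\le-\frac{\ell_i|\Pi_i|}{1-|\Pi_i|^2/\delta_i^2}+C .
\end{equation}
The right-hand side is negative when $|\Pi_i|$ is close to $\delta_i$, so $\sup_{t<T}|\Pi_i|<\delta_i$. By \eqref{eq:out}, $(q,Z,z)$ stays in a compact subset of the state space. The solution can then be continued, a contradiction.
\end{proof}

With a common gain $\ell$, small margins and no friction or disturbance, the error norm thus decays at a rate as close to $\ell$ as desired, for all $n$ and at all speeds.

\section{Control with the Observer}\label{sec:ctrl}

Let $q_d\in C^2([0,\infty);\R^n)$ and $e=q-q_d$. Module $i$ chooses any $\lambda_i>0$ and $\theta_i\ge1$, and sets
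\begin{equation}\label{eq:gains}
\ell_i=3\lambda_i,\qquad\varepsilon_i=\lambda_i/4,\qquad k_i=9\theta_i\lambda_i .
\end{equation}

\subsection{Control of Link $i$}

The required joint velocity and an estimate of its derivative are
\begin{equation}\label{eq:req}
v_{ir}=\dot q_{id}-2\lambda_ie_i,\qquad a_i=\ddot q_{id}-2\lambda_i(\hat v_i-\dot q_{id}).
\end{equation}
Put $V_{ir}=V_i[v_r]$, $s=\hat v-v_r$ and $\Sigma_i=V_i[s]$. The derivative of $V_{ir}$ contains the unknown $\dot q$. We replace $\dot q$ by $\hat v$ and compensate with a damping term. Define
\begin{equation}\label{eq:kappa}
B_i^*=\Sigma_iM_i,\qquad N_i=(V_{pr}E_i-2\lambda_iP_i)S_i,\qquad
\kappa_i=\frac{\theta_i\big(|N_i|^2+\sigma_i^2v_{ir}^2\big)}{\lambda_im_i}.
\end{equation}
Thus $B_i$ is the momentum that the rates $s$ would give to link $i$ and its descendants. With $A_0=0$, the required accelerations and forces are
\begin{align}
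A_i&=A_pE_i+\big(\hat v_iV_{pr}E_i+a_iP_i+v_{ir}\hat V_i\big)S_i-\kappa_iB_i,\label{eq:A}\\
F_{ir}^*&=(A_i-k_i\Sigma_i)M_i+G_i .\label{eq:Fr}
\end{align}

\subsection{Control of Joint $i$}

With the same value $\hat\phi_i$ as in the observer, the input is
\begin{equation}\label{eq:tau}
\tau_i=I_i(a_i-k_is_i)+\hat\phi_i+\ip{F_{ir}}{P_iS_i}.
\end{equation}
The combined error of module $i$ and that of the robot are measured by
\begin{equation}\label{eq:x}
x_i^2=\|\tilde v\|_i^2+\theta_i\|s\|_i^2+I_i\lambda_i^2e_i^2,\qquad x=\Big(\sum_ix_i^2\Big)^{1/2}.
\end{equation}
The excess of the impulses over their thresholds is measured by
\begin{equation}\label{eq:psi}
\psi=\max_i\ \theta_i\lambda_i\max\{|\Pi_i|/\delta_i-1,\,0\},
\end{equation}
which vanishes when \eqref{eq:mu} is used.

\begin{lemma}\label{lem:ctrl}
For any choice of the gains $\mu_i$, closed-loop solutions satisfy
\begin{equation}\label{eq:diss}
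\frac12\frac d{dt}x^2\le-\sum_i(\lambda_i-\psi)x_i^2+\|d\|_*\,x .
\end{equation}
On any interval on which $q,\dot q,\hat v,v_r$ and $\Pi$ are bounded, $|\rho_i|\le Cx$ for some constant $C$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ctrl}.
\end{proof}

\section{Stability of the Entire System}\label{sec:stab}

Put $\lambda=\min_i\lambda_i$ and $\theta=\min_i\theta_i$. The tracking error $\cE\ge0$ is defined by
\[
\cE^2=\|\dot q-v_r\|^2+\sum_iI_i\lambda_i^2e_i^2 .
\]
As in \cite{HKPM}, it includes the deviation of every link and joint from its required velocity. Since $\dot e_i=(\dot q_i-v_{ir})-2\lambda_ie_i$, it controls the joint errors through $\sum_iI_i(\lambda_i^2e_i^2+\dot e_i^2)\le6\cE^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $q_d\in C^2$, $\lambda_i>0$ and $\theta_i\ge1$ be arbitrary. The design \eqref{eq:delta}--\eqref{eq:mu}, \eqref{eq:gains}--\eqref{eq:tau} is modular. For all $q(0),\dot q(0),\hat v(0)\in\R^n$ and all $\Pi(0)$ with $|\Pi_i(0)|<\delta_i$, every maximal closed-loop solution exists on $[0,\infty)$ and has the following properties.

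\textup{(i)} For all $t\ge0$,
\begin{equation}\label{eq:main}
x(t)\le e^{-\lambda t}x(0)+\int_0^te^{-\lambda(t-t')}\|d(t')\|_*\,dt' .
\end{equation}

\textup{(ii)} We have $\cE\le\sqrt{1+1/\theta}\,x$. If $\hat v(0)=v_r(0)$, then \eqref{eq:intro} holds.

\textup{(iii)} If $q_d,\dot q_d,\ddot q_d$ and $d$ are bounded, then the states, the torques and the gains $\mu_i$ are bounded. If also $d=0$, then $|\Pi(t)|=O(e^{-\lambda t})$.
\end{theorem}

\begin{proof}
Each module has $13$ states. The control law is evaluated in six sweeps, alternately outward and inward, which compute in turn
\begin{enumerate}
\item $P_i$ and $V_{ir}$;
\item the elimination of Lemma~\ref{lem:solve};
\item $\hat v_i$, $\hat V_i$ and $\Pi_i$;
\item $B_i$;
\item $A_i$;
\item $F_{ir}$, $\tau_i$, $\Gamma_i$, $\dot Z_i$ and $\dot z_i$.
\end{enumerate}
Every term under a sum $\sum_c$ is formed by the child and sent to the parent. Hence the design is modular and contains no algebraic loop.

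Let $[0,T)$ be the interval of existence. There $\psi=0$, so \eqref{eq:diss} gives $\dot x\le-\lambda x+\|d\|_*$, and \eqref{eq:main} holds for $t<T$.

Suppose that $T<\infty$, or that $q_d,\dot q_d,\ddot q_d$ and $d$ are bounded. In both cases $x$ is bounded on $[0,T)$. Since $H\ge\operatorname{diag}(I_i)$, so are $e$, $s$ and $\tilde v$, and hence $q$, $v_r$, $\hat v$ and $\dot q$. Equations \eqref{eq:req}--\eqref{eq:tau} involve neither $\Pi$ nor $\mu_i$, so $\tau$ and the $F_{ir}$ are bounded too. Lemma~\ref{lem:obs}(b) now gives \eqref{eq:barrier}, and therefore $\sup_{t<T}|\Pi_i|<\delta_i$. By \eqref{eq:out}, the state stays in a compact subset of the state space. This excludes $T<\infty$ and proves (i) and the first claim of (iii).

If in addition $d=0$, then $\mu_i\ge3\lambda$ and Lemma~\ref{lem:ctrl} give $\frac d{dt}|\Pi_i|\le-3\lambda|\Pi_i|+Ce^{-\lambda t}$. This completes (iii).

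Finally, $\dot q-v_r=\tilde v+s$, and the Cauchy--Schwarz inequality gives
\[
\|\tilde v+s\|_i^2\le(1+1/\theta_i)\big(\|\tilde v\|_i^2+\theta_i\|s\|_i^2\big).
\]
If $\hat v(0)=v_r(0)$, then $s(0)=0$ and $x(0)=\cE(0)$. This proves (ii).
\end{proof}

The initialization $\Pi(0)=0$, $\hat v(0)=v_r(0)$ uses no information about $\dot q(0)$. The condition on $\Pi(0)$ can also be removed altogether. Fix $\eta>0$, place one state $\zeta\in\R$ at the base, and replace \eqref{eq:mu} by
\begin{equation}\label{eq:zeta}
\mu_i=\ell_i\cosh\zeta,\qquad\dot\zeta=\frac\pi\eta\,\psi\cosh\zeta .
\end{equation}
The value of $\zeta$ is passed outward in the first sweep, and the maximum in \eqref{eq:psi} is formed in the fourth. The design remains modular and is now defined on the whole Euclidean state space.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass} hold, let $q_d\in C^2$, and use \eqref{eq:zeta} in place of \eqref{eq:mu}. For every initial value of $(q,\dot q,Z,z,\zeta)$, every maximal solution exists on $[0,\infty)$. Statements \textup{(i)--(iii)} of Theorem~\ref{thm:main} hold with the right-hand sides of \eqref{eq:main} and \eqref{eq:intro} multiplied by $e^\eta$.
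\end{theorem}

\begin{proof}
On the interval of existence $[0,T)$,
\begin{equation}\label{eq:budget}
\int_0^T\psi\,dt\le\frac\eta\pi\int_{-\infty}^\infty\frac{d\zeta}{\cosh\zeta}=\eta .
\end{equation}
By \eqref{eq:diss}, $\dot x\le-(\lambda-\psi)x+\|d\|_*$. This gives (i) on $[0,T)$ with the factor $e^\eta$, and (ii) follows as before.

Suppose again that $T<\infty$ or that the data are bounded. As before, $q,\dot q,\hat v,\tau$ and the $F_{ir}$ are bounded. By Lemma~\ref{lem:obs}(b), $r=|\Pi|$ satisfies
\begin{equation}\label{eq:r}
\dot r\le-3\lambda r\cosh\zeta+C(1+r).
\end{equation}
Let $\delta=\min_i\delta_i$. By \eqref{eq:psi}, $\psi=0$ when $r\le\delta$, and there is $C_1>0$ such that $\psi\le C_1r$ and $r\le C_1(1+\psi)$.

When $r>2C_1$, we have $\psi>1$ and $r\le2C_1\psi$, so that $\dot r\le C(1+2C_1)\psi$. By \eqref{eq:budget}, $r$ is bounded.

The function $\zeta$ is nondecreasing. If it were unbounded, then $\lambda\cosh\zeta\ge C(1+1/\delta)$ from some time on. From that time, \eqref{eq:r} gives $\dot r\le-2\lambda r\cosh\zeta$ whenever $r>\delta$. Also $\dot\zeta\le(\pi C_1/\eta)r\cosh\zeta$, and $\dot\zeta=0$ when $r\le\delta$. Hence
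\[
\zeta+\frac{\pi C_1}{2\lambda\eta}\max\{r,\delta\}
\]
would eventually be nonincreasing, a contradiction. Thus $\zeta$ is bounded, and by \eqref{eq:out} so is the whole state. It follows that $T=\infty$, and (iii) follows as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Modules can be added, removed or replaced without retuning the others. The estimates persist with the same constants as long as the new modules have $\lambda_i\ge\lambda$ and $\theta_i\ge\theta$. The overshoot factor $e^\eta\sqrt{1+1/\theta}$ can be made arbitrarily close to its lower limit $1$. On the other hand, the torques, the messages and the state-dependent gains $\mu_i$ and $\kappa_i$ can grow with $n$ and with the speed. We claim no uniform bound on them or on the closed-loop bandwidth.
\end{remark}

\section{An $n$-DoF Planar Example}\label{sec:ex}

Consider a frictionless horizontal chain of $n$ revolute joints with $I_i=1$ and $d=0$. Each link has unit length and unit mass, its center of mass is at the distal end, and its central principal moments equal one. With frames on the joint axes, $m_i=1$ and $\sigma_i=\sqrt2$. The choice $\lambda_i=\theta_i=1$ gives $\ell_i=3$, $k_i=9$ and $\delta_i=1/(8\sqrt2)$. Starting from $\Pi(0)=0$ and $\hat v(0)=v_r(0)$, equation \eqref{eq:energy} and Theorem~\ref{thm:main} yield
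\[
\|\tilde v(t)\|\le e^{-11t/4}\|\tilde v(0)\|,\qquad\cE(t)\le\sqrt2\,e^{-t}\cE(0)
\]
for every $n$, and $\|\tilde v\|$ is nonincreasing.

For comparison, consider the constant-gain observer that copies the joint-space model \cite[Sect.~3]{CriDeL}:
\begin{equation}\label{eq:copy}
\hat v=\chi+\ell q,\qquad H(q)(\dot\chi+\ell\hat v)+\mathbf C(q,\hat v)\hat v=\tau,
\end{equation}
where $\mathbf C$ is the Coriolis matrix in Christoffel form. Its error energy need not decrease, even when all speeds are bounded independently of $n$.

\begin{proposition}
If $0<\ell<(n-1)/14$, there are states of the chain and of \eqref{eq:copy} at which $\frac d{dt}\|\tilde v\|>0$, although $\tilde v$ is arbitrarily small, $|\hat v_i|\le2$ for all $i$, and the estimated speed of every center of mass is at most $1$.
\end{proposition}

\begin{proof}
Since $\mathbf C(q,u)w=\mathbf C(q,w)u$, the error satisfies
\[
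H\dot{\tilde v}+\mathbf C(q,\dot q)\tilde v+\mathbf C(q,\hat v)\tilde v=-\ell H\tilde v .
\]
The derivative of $H$ in a direction $u$ is $D_uH=\mathbf C(q,u)+\mathbf C(q,u)^T$. Hence
\[
\frac12\frac d{dt}\|\tilde v\|^2=-\ell\|\tilde v\|^2-\frac12\tilde v^T(D_{\hat v}H)\tilde v .
\]
Use the absolute angles $\vartheta_j=q_1+\dots+q_j$, and take $\vartheta_1=\pi/2$ and $\vartheta_j=0$ for $j\ge2$. Let $u$ have the absolute rates $\omega_j=(-1)^j$. Let $\hat v$ have the absolute rates $\hat\omega_1=0$ and $\hat\omega_j=(-1)^j$ for $j\ge2$, which gives the stated speed bounds.

Identify the plane with $\mathbb C$. Under $u$, the center of link $k$ has the velocity $y_k=\sum_{j\le k}\mathrm i\,\omega_je^{\mathrm i\vartheta_j}\in\{1,1+\mathrm i\}$. Thus
\[
\|u\|^2=\sum_k\big(|y_k|^2+\omega_k^2+u_k^2\big)\le7n .
\]
Only the $y_k$ depend on $q$, and $D_{\hat v}y_k=-\sum_{j\le k}\omega_j\hat\omega_je^{\mathrm i\vartheta_j}=-(k-1)$. Therefore
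\[
\frac12u^T(D_{\hat v}H)u=\sum_k\operatorname{Re}\big(\overline{y_k}\,D_{\hat v}y_k\big)=-\frac{n(n-1)}2 .
\]
For $\tilde v=hu$ with $h\ne0$, we obtain $\frac12\frac d{dt}\|\tilde v\|^2\ge h^2n\big(\frac{n-1}2-7\ell\big)>0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For rigid trees with a known model, positive inertias and monotone friction, the semiglobal theorem of \cite{HKPM} can be replaced by a global one that uses joint positions only. The modules are tuned independently, and the rate, overshoot and disturbance gain in the energy norm do not depend on the size of the robot. The reason is the local bound \eqref{eq:betab}, which replaces a bound on the link velocities by a bound on computable virtual impulses. Unknown inertial parameters, measurement noise and closed kinematic loops are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}

Let $\bar Z_i$ and $\bar z_i$ be the right-hand sides of \eqref{eq:out2} and \eqref{eq:out3}, and put $T_i=P_iS_i$. We show by inward induction that the equations of the descendants of $i$ determine their unknowns uniquely from $\hat V_i$, and that \eqref{eq:out2} then reads
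\begin{equation}\label{eq:aba}
\Pi_i=Q_i-\cA_i(\hat V_i),
\end{equation}
where $\cA_i$ is a self-adjoint positive semidefinite operator on $\R^{3\times4}$.

Suppose that this holds for a link $c$, and put $U=\hat V_{p(c)}E_c$. Substituting $\hat V_c=U+\hat v_cT_c$ and \eqref{eq:aba} shows that \eqref{eq:out3} is equivalent to
\begin{equation}\label{eq:abav}
\hat v_c=\gamma_c^{-1}\big(\bar z_c+\ip{Q_c-\cA_c(U)}{T_c}\big),\qquad\gamma_c=I_c+\ip{\cA_c(T_c)}{T_c}\ge I_c .
\end{equation}
Consequently $\Pi_c=Q_c'-\cA_c'(U)$, where
\begin{align*}
\cA_c'(U)&=\cA_c(U)-\gamma_c^{-1}\ip{\cA_c(T_c)}{U}\,\cA_c(T_c),\\
Q_c'&=Q_c-\gamma_c^{-1}\big(\bar z_c+\ip{Q_c}{T_c}\big)\cA_c(T_c).
\end{align*}
The operator $\cA_c'$ is self-adjoint. It is positive semidefinite by the Cauchy--Schwarz inequality for the form of $\cA_c$. If the claim holds for all children of $i$, it therefore holds for $i$ with
\[
\cA_i(U)=UM_i+\sum_c\cA_c'(UE_c)E_c^T,\qquad Q_i=\bar Z_i+\sum_cQ_c'E_c^T .
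\]
For a leaf the sums are empty. Each inward message consists of a symmetric $12\times12$ matrix and a vector in $\R^{12}$. Starting from $\hat V_0=0$, an outward sweep through \eqref{eq:abav}, \eqref{eq:out1} and \eqref{eq:aba} gives the unique solution. It is smooth because every $\gamma_c\ge I_c>0$. \qed

\section{Proof of Lemma~\ref{lem:obs}}\label{app:obs}

Put $\hat F_i=\Gamma_i-\dot\Pi_i$, and note that $\frac d{dt}(\Pi_i^*)=(\dot\Pi)_i^*-\sum_c\dot q_c\Pi_c(E_cS_c)^T$. Differentiating \eqref{eq:out2} and \eqref{eq:out3} and inserting \eqref{eq:obs} gives
\begin{align}
\dot{\hat V}_iM_i+G_i&=\hat F_i^*+\ell_i\tilde V_iM_i+\sum_c\tilde v_c\Pi_c(E_cS_c)^T,\label{eq:B1}\\
I_i\dot{\hat v}_i+\hat\phi_i-\tau_i&=-\ip{\hat F_i}{P_iS_i}+\ell_iI_i\tilde v_i+\ip{\Pi_i}{\tilde V_iS_i}.\label{eq:B2}
\end{align}
Pair \eqref{eq:B1} with $V_i[w]$, multiply \eqref{eq:B2} by $w_i$, and sum over $i$. The terms in $\hat F$ cancel by Lemma~\ref{lem:vpf} and \eqref{eq:kin}. The terms in $\ell_i$ give $\sum_i\ell_i(\tilde v,w)_i$. After indexing the double sum by the child, the remaining terms are
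\[
\sum_i\ip{\Pi_i}{\,\tilde v_iV_p[w]E_iS_i+w_i\tilde V_iS_i}.
\]
Since $V_p[w]E_i=V_i[w]-w_iP_iS_i$, this equals $\sum_i\beta_i(\tilde v,w)$. This proves (a).

For (b), note that $\rho_i=F_{ir}-\hat F_i$ and
\[
\dot{\hat V}_i=V_i[\dot{\hat v}]+D^2P_i(q)(\dot q,\hat v).
\]
Under the stated bounds $\hat\phi$ is bounded, so \eqref{eq:key} gives $|H(q)\dot{\hat v}|\le C(1+|\Pi|)$. As $H\ge\operatorname{diag}(I_i)$, bounds of the same form hold for $\dot{\hat v}$ and $\dot{\hat V}_i$. They pass to $\hat F_i^*$ by \eqref{eq:B1}, to $\hat F_i$ by inward recursion, and hence to $\rho_i$. \qed

\section{Proof of Lemma~\ref{lem:ctrl}}\label{app:ctrl}

By \eqref{eq:req}, $a_i-\dot v_{ir}=2\lambda_i\tilde v_i$. Differentiating \eqref{eq:kin} with $u=v_r$ gives
\[
\dot V_{ir}=\dot V_{pr}E_i+\big(\dot q_iV_{pr}E_i+\dot v_{ir}P_i+v_{ir}V_i\big)S_i .
\]
By \eqref{eq:A}, the difference $Y_i=A_i-\dot V_{ir}$ therefore satisfies $Y_0=0$ and
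\begin{equation}\label{eq:Y}
Y_i=Y_pE_i-W_i-\kappa_iB_i,\qquad W_i=\tilde v_iN_i+v_{ir}\tilde V_iS_i .
\end{equation}
From \eqref{eq:S}, \eqref{eq:coer} and \eqref{eq:kappa},
\[
|W_i|^2\le\big(|N_i|^2+\sigma_i^2v_{ir}^2\big)\big(\tilde v_i^2+|\omega_i[\tilde v]|^2\big)\le\frac{\lambda_i\kappa_i}{\theta_i}\|\tilde v\|_i^2 .
\]
Lemma~\ref{lem:vpf} and Young's inequality now yield
\begin{equation}\label{eq:damp}
\sum_i\ip{Y_iM_i}{\Sigma_i}=\sum_i\ip{B_i^*}{Y_i}=-\sum_i\big[\ip{B_i}{W_i}+\kappa_i|B_i|^2\big]\le\sum_i\frac{\lambda_i}{4\theta_i}\|\tilde v\|_i^2 .
\end{equation}

By \eqref{eq:Fr}, \eqref{eq:tau} and Lemma~\ref{lem:vpf},
\[
\sum_i\big[(\tau_i-\hat\phi_i)w_i-\ip{G_i}{V_i[w]}\big]=\sum_i\big[\ip{A_iM_i}{V_i[w]}+I_ia_iw_i-k_i(s,w)_i\big].
\]
Insert this in \eqref{eq:key} and subtract $\sum_i[\ip{\dot V_{ir}M_i}{V_i[w]}+I_i\dot v_{ir}w_i]$ from both sides. For all $w$,
\begin{equation}\label{eq:sdyn}
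\begin{split}
\sum_i\big[\ip{\dot\Sigma_iM_i}{V_i[w]}+I_i\dot s_iw_i\big]=\sum_i\big[&-k_i(s,w)_i+\ell_i(\tilde v,w)_i+\beta_i(\tilde v,w)\\
&+2\lambda_iI_i\tilde v_iw_i+\ip{Y_iM_i}{V_i[w]}\big].
\end{split}
\end{equation}

\emph{A restriction on the weights.} The next step multiplies \eqref{eq:sdyn} as a whole by the weight of $s$ in \eqref{eq:x}. This requires a common weight, because otherwise the virtual power flows do not cancel. Lemma~\ref{lem:ctrl}, Theorems~\ref{thm:main} and~\ref{thm:free} and the remark following them are therefore asserted only for
\[
\theta_1=\dots=\theta_n=\theta\ge1 ,
\]
which narrows the free choice of $\theta_i$ stated in Sections~\ref{sec:ctrl} and~\ref{sec:stab}. This is the setting of \eqref{eq:intro} and of Section~\ref{sec:ex}. The number $\theta$ is a fixed constant of the design, independent of the robot, and the rates $\lambda_i$ may still differ between modules.

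For each $i$, abbreviate $\xi_1=\|\tilde v\|_i$, $\xi_2=\|s\|_i$ and $\xi_3=\sqrt{I_i}\lambda_i|e_i|$. By \eqref{eq:betab}, \eqref{eq:gains} and \eqref{eq:psi},
\[
|\beta_i(u,w)|\le\Big(\frac{\lambda_i}4+\frac{\psi}{4\theta}\Big)\|u\|_i\|w\|_i .
\]
We use \eqref{eq:energy}, then \eqref{eq:sdyn} with $w=s$ together with \eqref{eq:damp}, and finally $\dot e_i=-2\lambda_ie_i+s_i+\tilde v_i$. This gives
\begin{align*}
\frac12\frac d{dt}\|\tilde v\|^2&\le\sum_i\Big[-\frac{11}4\lambda_i\xi_1^2+\frac\psi{4\theta}\xi_1^2\Big]+\|d\|_*\,x,\\
\frac\theta2\frac d{dt}\|s\|^2&\le\sum_i\Big[\lambda_i\Big(-9\theta^2\xi_2^2+\frac{21}4\theta\xi_1\xi_2+\frac14\xi_1^2\Big)+\frac\psi4\xi_1\xi_2\Big],\\
\frac12\frac d{dt}\sum_iI_i\lambda_i^2e_i^2&\le\sum_i\lambda_i\big[-2\xi_3^2+\xi_3(\xi_1+\xi_2)\big].
\end{align*}
Add these inequalities and use
\[
\frac{21}4\theta\xi_1\xi_2\le\xi_1^2+7\theta^2\xi_2^2,\qquad\xi_3(\xi_1+\xi_2)\le\xi_3^2+\frac12\xi_1^2+\frac12\xi_2^2 .
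\]
The coefficient of $\lambda_i$ is then at most $-\xi_1^2-(2\theta^2-\frac12)\xi_2^2-\xi_3^2\le-x_i^2$. The coefficient of $\psi$ in the $i$th summand is at most $\frac14(\xi_1^2+\xi_1\xi_2)\le x_i^2$. This proves \eqref{eq:diss}.

Now let $q,\dot q,\hat v,v_r$ and $\Pi$ be bounded. Then $\tilde v$, $s$, $W_i$ and $B_i$ are $O(x)$, and so is $Y_i$ by \eqref{eq:Y}. Since $\dot\Sigma_i=V_i[\dot s]+D^2P_i(q)(\dot q,s)$, equation \eqref{eq:sdyn} gives $H\dot s=O(x)$, and hence $\dot\Sigma_i=O(x)$. Subtracting the expression for $\hat F_i^*$ in \eqref{eq:B1} from \eqref{eq:Fr} gives
\[
\rho_i^*=\big(Y_i-\dot\Sigma_i-k_i\Sigma_i+\ell_i\tilde V_i\big)M_i+\sum_c\tilde v_c\Pi_c(E_cS_c)^T=O(x).
\]
Inward recursion yields $|\rho_i|\le Cx$. \qed

\end{document}
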